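\documentclass{epl}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{A Lever Rule for Linear Compression of Two Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Two correlated binary sources are compressed separately by linear maps
and decoded together. We determine exactly which rates and residual
entropies can be reached when the two matrices are arbitrary. For every
memoryless binary pair the answer is a lever rule: no code is better
than a mixture of four pure phases, in which each source is either
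retrieved or ignored. In particular, we obtain the rate region of linear
source coding with a helper, and show that every optimal helper in effect
transmits a fixed subset of its bits. The proofs are rigorous and rest on
a concavity property of the syndrome entropy, derived from cavity
magnetizations. The central inequality fails over the ternary field.
\end{abstract}

A receiver in a network often needs only part of the data that reach it.
One terminal holds the wanted message, while another holds something
correlated with it and can send a short description as an aid. The
simplest descriptions are parity checks, and one would like to know how
useful they are when there are too few of them to be decoded.

When both messages are wanted, the limits are classical. Slepian and
Wolf (SW) \cite{SW} showed that a memoryless pair $(\xi,\eta)$ can be
retrieved from separate descriptions of rates $R_1$ and $R_2$, with
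vanishing block error, if
\begin{equation}
R_1>H(\xi|\eta),\qquad R_2>H(\eta|\xi),\qquad R_1+R_2>H(\xi,\eta).
\label{eq:SW}
\end{equation}
Linear encoders suffice for this, as they do for a single source at any
rate above its entropy \cite{Csiszar}. Murayama \cite{Murayama} applied
the replica method to a pair of random sparse matrices and found four
phases, called FF, FP, PF and PP. The two letters say whether $\xi$ and
$\eta$, in this order, are retrieved (ferromagnetic) or not
(paramagnetic). At large connectivity the FF phase fills the region
(\ref{eq:SW}), while the PF/PP boundary lies at $R_2=H(\eta)$. The latter
depends on neither $R_1$ nor the correlation, so an undecodable first
codeword gives no help at all. A nonlinear helper, in contrast, achieves
$R_1\ge I(w;\xi)$, $R_2\ge H(\eta|w)$ for every Markov chain
$w-\xi-\eta$ \cite{Wyner,AK}. How much of this difference is due to
linearity, and how much to the random choice of the matrices? In other
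words, what is the phase diagram of the {\em best} linear codes?

Two earlier results bear on this question. For a single source under
Hamming distortion, Massey \cite{Massey} asked whether a linear encoder
can do better than to compress some of the bits losslessly and drop the
rest. Ancheta \cite{Ancheta} showed that it cannot for unbiased bits, and
Wu \cite{Wu} has recently done so for every bias. These theorems control
bitwise estimates. They do not bound what the codeword reveals about a
whole second vector, which can exceed the sum of what it reveals about
the individual bits. For two sources, Girish, Cung and Telatar
\cite{Girish} proved that truncation is the best linear code for testing
against independence when both sources are unbiased. Their argument uses
the uniformity of the bits, which is lost for the biased sources of
\cite{Murayama}.

In this letter we answer the question for all memoryless binary pairs
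and all matrices, sparse or dense. We find the complete trade-off between
the two rates and the two residual entropies. This is the linear
counterpart of the logarithmic-loss problem that Courtade and Weissman
\cite{CW} solved for unrestricted encoders. We use the language of spin
systems but no replica assumption, and the bounds hold at every finite
length.

The setting is as follows. The vectors $\bxi$ and $\be$ consist of $N$
independent copies of a binary pair $(\xi,\eta)$. In the $\pm1$
representation its law is $(1+m_1\xi+m_2\eta+q\xi\eta)/4$, with arbitrary
admissible parameters. We write
\begin{equation}
\alpha_1=H(\xi|\eta),\qquad \alpha_2=H(\eta|\xi),\qquad J=I(\xi;\eta),
\end{equation}
so that $H(\xi)=\alpha_1+J$ and $H(\eta)=\alpha_2+J$, and we assume that
neither source is constant. The codewords are $\bu=A\bxi$ and
$\bv=B\be$, computed modulo 2 in the $(0,1)$ representation. Here $A$ and
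$B$ are any binary matrices with $NR_1$ and $NR_2$ rows. The performance
is measured by the residual entropies, in bits,
\begin{equation}
E_1=\frac1N H(\bxi|\bu,\bv),\qquad E_2=\frac1N H(\be|\bu,\bv).
\end{equation}
At the lowest rates that sustain them, the four phases give the following
values of $(R_1,R_2,E_1,E_2)$, with the FF phase contributing both
corners of (\ref{eq:SW}):
\begin{equation}
\begin{array}{lcccc}
 & R_1 & R_2 & E_1 & E_2\\ \hline
\mathrm{PP}   & 0 & 0 & \alpha_1+J & \alpha_2+J\\
\mathrm{FP}   & \alpha_1+J & 0 & 0 & \alpha_2\\
\mathrm{PF}   & 0 & \alpha_2+J & \alpha_1 & 0\\
\mathrm{FF}_1 & \alpha_1+J & \alpha_2 & 0 & 0\\
\mathrm{FF}_2 & \alpha_1 & \alpha_2+J & 0 & 0
\end{array}
\label{eq:pure}
\end{equation}
Our main result is a lever rule for these phases.

{\em (I) For every $N$, $A$ and $B$, the vector $(R_1,R_2,E_1,E_2)$ is
componentwise at least some convex combination of the five vectors
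(\ref{eq:pure}). Conversely, every such convex combination is approached
by linear codes as $N\to\infty$.}

The main step is the inequality
\begin{equation}
I(A\bxi;\be)\le\frac{I(\xi;\eta)}{H(\xi)}\,H(A\bxi).
\label{eq:key}
\end{equation}
It says that no linear function of $\bxi$ contains a larger proportion of
information about $\be$ than $\bxi$ itself does. The case $m_1=m_2=0$
follows from \cite{Girish}.

To prove it in general, we first study a single system in independent
fields. Fix $A$, and let $\bz$ have independent bits with
$\Pr(z_i=1)=p_i\le1/2$. In this part entropies are in nats, and $h(p)$ is
the binary entropy function. We regard the syndrome entropy as a function
of the bit entropies $h_i=h(p_i)$,
\begin{equation}
f(\bh)=H(A\bz),\qquad \bh=(h_1,\dots,h_N)\in[0,\ln2]^N.
\end{equation}

{\em (II) The function $f$ is nondecreasing, $1$-Lipschitz and convex in
each $h_i$ separately. It is concave along every ray: $f(\lambda\bh)$ is
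a concave function of $\lambda\in[0,1]$.}

The separate convexity is a form of Mrs.\ Gerber's lemma \cite{WZ}. It
works against the concavity, so we have to show that the mixed second
derivatives outweigh the diagonal ones.

The case of equal $h_i$ has a history. There the concavity means that the
generalized EXIT curve of the code $\ker A$ on the binary symmetric
channel is nondecreasing. M\'easson, Montanari, Richardson and Urbanke
state this monotonicity for every complete smooth family of binary
symmetric-output channels (Lemma 7 of the preprint \cite{MMRU}; see also
\cite{GMU}), so that case of the statement is theirs. We cannot quote the
lemma, however, because it fails in that generality. Take $A=(1\ 1)$ and
a channel that flips with probability $p$ and then erases with
probability $\epsilon$. With $h_2=h/\ln2$, the channel entropy and the
syndrome entropy are
\[
1-(1-\epsilon)\,[1-h_2(p)]\qquad\mbox{and}\qquad
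1-(1-\epsilon)^2\,[1-h_2(2p-2p^2)].
\]
At $(p,\epsilon)=(0.1,0)$ the slope of the second against the first is
about $1.10$ when $p$ increases, and about $1.20$ when $\epsilon$
increases. Concavity thus fails on a degraded family that first raises
$p$ and then $\epsilon$, even after the corner is smoothed. The proof
below is specific to bit flips. It also covers unequal biases and gives a
remainder term, which we use later.

Since $f$ is continuous, we may assume $0<p_i<1/2$. At each site we
introduce the variables
\begin{equation}
\theta=1-2p=e^{-2t}=\tanh\frac{\ell}{2},\qquad
d=\frac{\mathrm{d}h}{\mathrm{d}t}=\theta\ell .
\end{equation}
We also need the function
\begin{equation}
U(x)=(1-x^2)\frac{\artanh x}{x}=1-\sum_{n\ge1}\frac{2x^{2n}}{4n^2-1}.
\label{eq:U}
\end{equation}
Direct calculation gives $U(\theta)=\ell/\sinh\ell$ and
\begin{equation}
-\frac{\mathrm{d}\ln d}{\mathrm{d}t}=2+\frac{2}{U(\theta)},\qquad
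-\frac{\theta U'(\theta)}{U(\theta)}=\frac{\Lambda}{\ell},\qquad
\Lambda\equiv\ell\cosh\ell-\sinh\ell>0.
\label{eq:scalar}
\end{equation}
The comparison of mixed and diagonal derivatives will come down to the
two bounds
\begin{equation}
\frac{p(1-p)}{\theta}\le\frac{h}{d}\le\frac{\ell}{2\Lambda}.
\label{eq:twobounds}
\end{equation}
The lower one follows from $h=p\ell-\ln(1-p)\ge p\ell$. The upper one
says that $h-\theta\ell^2/(2\Lambda)\le0$. This difference tends to zero
as $\ell\to\infty$, so it suffices that it is nondecreasing in $\ell$.
The $\ell$-derivatives of $h$, $\theta$ and $\Lambda$ are
$-\ell/(2+2\cosh\ell)$, $1/(1+\cosh\ell)$ and $\ell\sinh\ell$. Together
with $\theta=\sinh\ell/(1+\cosh\ell)$ they give
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}\ell}
\left(h-\frac{\theta\ell^2}{2\Lambda}\right)
=\frac{\ell}{2\Lambda^2}
\left(\cosh\ell-1+\ell\tanh\frac{\ell}{2}-\ell^2\right).
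\end{equation}
The last factor is nonnegative (the hyperbolic Wilker inequality),
because $\cosh\ell-1\ge\ell^2/2+\ell^4/24$ and
$\tanh(\ell/2)\ge\ell/2-\ell^3/24$.

We now express the derivatives of $f$ through cavity magnetizations. Let
$\ba_1,\dots,\ba_N$ be the columns of $A$, and let $P$ be the law of
$A\bz$. It is positive on the column space, over which all sums below are
taken, and it obeys
\begin{equation}
\frac{\partial P(\bs)}{\partial t_k}=P(\bs+\ba_k)-P(\bs).
\label{eq:master}
\end{equation}
Fix a site $j$, and let $\theta,\ell,d,\Lambda$ without an index refer to
it. Let $P_0$ be the law of the cavity syndrome
$\bs_0=\sum_{k\ne j}z_k\ba_k$, and define
\begin{equation}
\nu(\bs)=\frac{P_0(\bs)+P_0(\bs+\ba_j)}{2},\qquad
m(\bs)=\frac{P_0(\bs)-P_0(\bs+\ba_j)}{2\nu(\bs)},\qquad x=\theta m .
\end{equation}
The law $\nu$ is positive on the column space, and
$\langle\cdots\rangle$ denotes the average over it. Since
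$m(\bs+\ba_j)=-m(\bs)$, odd functions of $m$ have zero average. Moreover,
\begin{equation}
P_0=(1+m)\,\nu,\qquad P=(1+x)\,\nu,\qquad
\rho(\bs)\equiv\frac{P(\bs+\ba_j)}{P(\bs)}=\frac{1-x}{1+x}.
\label{eq:nishimori}
\end{equation}
These relations are the Nishimori identities \cite{Nishimori} of the
system. We write $\E$ for the average over $\bz$, with $\rho$ evaluated
at $A\bz$. Equations (\ref{eq:master}) and (\ref{eq:nishimori}) give
$\E\rho=1$ and
\begin{equation}
D\equiv\frac{\partial f}{\partial t_j}=-\E\ln\rho=\E\,\rho\ln\rho
=\langle 2x\artanh x\rangle
=\left\langle\frac{2x^2\,U(x)}{1-x^2}\right\rangle .
\label{eq:D}
\end{equation}
The ratio $(\artanh x)/x$ increases with $|x|$, and
$d=2\theta\artanh\theta$. Hence
\begin{equation}
0\le G_j\le Q_j\le1,\qquad\mbox{where}\quad
G_j\equiv\frac{\partial f}{\partial h_j}=\frac Dd,\quad
Q_j\equiv\langle m^2\rangle .
\label{eq:G}
\end{equation}
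This proves that $f$ is nondecreasing and $1$-Lipschitz in $h_j$.

For the second derivatives we differentiate
$D=\sum_{\bs}P(\bs+\ba_j)\ln[P(\bs+\ba_j)/P(\bs)]$ by means of
(\ref{eq:master}) and shift the summation variable. With
$\rho_k(\bs)=\rho(\bs+\ba_k)$, the result is
\begin{equation}
-\frac{\partial D}{\partial t_k}
=\E\left[\rho\ln\frac{\rho}{\rho_k}-\rho+\rho_k\right]
\qquad(k=1,\dots,N).
\label{eq:second}
\end{equation}

Consider first $k=j$. Then $\rho_j=1/\rho$, so the right-hand side equals
$2D-1+\E\rho^{-1}=2D+\langle4x^2/(1-x^2)\rangle$. By (\ref{eq:scalar})
and (\ref{eq:D}),
\begin{equation}
d\,\frac{\partial G_j}{\partial t_j}
=\left\langle\frac{4x^2}{1-x^2}\,
\frac{U(x)-U(\theta)}{U(\theta)}\right\rangle .
\label{eq:diag}
\end{equation}
This is nonnegative since $|x|\le\theta$, which proves the separate
convexity. To bound it from above, insert $1-m^{2n}\le n(1-m^2)$ into the
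series (\ref{eq:U}). This gives
$U(x)-U(\theta)\le-(1-m^2)\,\theta U'(\theta)/2$. Using
(\ref{eq:scalar}) and the upper bound in (\ref{eq:twobounds}), we obtain
\begin{equation}
d\,h_j\frac{\partial G_j}{\partial h_j}
\le\frac{h_j}{d}\,\frac{2\Lambda}{\ell}\,W\le W,\qquad
W\equiv\left\langle\frac{x^2(1-m^2)}{1-x^2}\right\rangle .
\label{eq:diagbound}
\end{equation}

Consider next $k\ne j$. The inequality $\ln y\le y-1$ at
$y=\sqrt{\rho_k/\rho}$ shows that (\ref{eq:second}) is at least
$\E(\sqrt\rho-\sqrt{\rho_k})^2$. Put $\kappa=1/\max_k\theta_k>1$. The
lower bound in (\ref{eq:twobounds}) then gives
\begin{equation}
-d\sum_{k\ne j}h_k\frac{\partial G_j}{\partial h_k}
\ge\kappa\sum_{k\ne j}p_k(1-p_k)\,\E(\sqrt\rho-\sqrt{\rho_k})^2
\ge\kappa V,\qquad V\equiv\E\,\mathrm{Var}(\sqrt\rho\,|\,z_j).
\label{eq:mixed}
\end{equation}
The last step is the Efron-Stein inequality \cite{ES}, applied at fixed
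$z_j$. It states that a function $g$ of independent bits satisfies
$\mathrm{Var}\,g\le\sum_kp_k(1-p_k)\E(g-g_k)^2$, where $g_k$ is $g$ with
the $k$th bit flipped. The idea of applying it to the cavity estimate of
a linear code is borrowed from Reeves and Pfister \cite{RP}.

It remains to compare $V$ with $W$. The spin $\sigma=(-1)^{z_j}$ is
independent of $\bs_0$, and $m(A\bz)=\sigma m(\bs_0)$. Writing
$\sqrt\rho=(1-x)/\sqrt{1-x^2}$ and averaging over $\bs_0$ with
(\ref{eq:nishimori}), we find
\[
\E[\sqrt\rho\,|\,\sigma]
=\left\langle\frac{(1+m)(1-\sigma\theta m)}{\sqrt{1-x^2}}\right\rangle
=\left\langle\frac{1-\sigma\theta m^2}{\sqrt{1-x^2}}\right\rangle .
\]
Since $\sigma$ has mean $\theta$ and variance $1-\theta^2$, it follows
that
\begin{equation}
V=1-\left\langle\sqrt{1-x^2}\right\rangle^2
-\theta^2(1-\theta^2)
\left\langle\frac{m^2}{\sqrt{1-x^2}}\right\rangle^2 .
\end{equation}
The first squared average is at most $1-\langle x^2\rangle$. The second
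is at most $\langle m^4/(1-x^2)\rangle$, and also at most
$Q_j^2/(1-\theta^2)$. These two choices give, respectively,
\begin{equation}
V\ge W,\qquad V\ge\theta^2Q_j(1-Q_j).
\label{eq:V}
\end{equation}
Combining (\ref{eq:diagbound}), (\ref{eq:mixed}) and (\ref{eq:V}), we
arrive at
\begin{equation}
-\sum_{k=1}^Nh_k\frac{\partial G_j}{\partial h_k}
\ge\frac{\kappa V-W}{d_j}
\ge(\kappa-1)\,\frac{\theta_j^2}{d_j}\,Q_j(1-Q_j)\ge0 .
\label{eq:ray}
\end{equation}
Thus every $G_j$ is nonincreasing along rays. So is
$\mathrm{d}f(\lambda\bh)/\mathrm{d}\lambda=\sum_jh_jG_j(\lambda\bh)$, and
(II) is proved.

We now restore the second source. For this step the pairs
$(\xi_i,\eta_i)$ need only be independent. Their laws may differ, and
$\eta_i$ may take values in any finite set. Put $h_i=H(\xi_i)$ and
$h_i'=H(\xi_i|\eta_i)$. Complementing some of the bits only translates
the syndrome, so $H(A\bxi)=f(\bh)$. Given a value of $\be$, the bits
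$\xi_i$ are still independent, and the entropy of $A\bxi$ is $f$
evaluated at their posterior entropies. These posterior entropies are
independent random variables with means $h_i'$. We apply Jensen's
inequality to one coordinate at a time, then the monotonicity and
Lipschitz properties, and finally the concavity with
$f(\boldsymbol{0})=0$. For every $\lambda\in[0,1]$ this gives
\begin{equation}
H(A\bxi|\be)\ge f(\bh')
\ge f(\lambda\bh)-\sum_i[\lambda h_i-h_i']_+
\ge\lambda f(\bh)-\sum_i[\lambda h_i-h_i']_+ ,
\label{eq:chain}
\end{equation}
where $[y]_+=\max(y,0)$. With $\gamma=1-\lambda$, and in any unit of
entropy, this reads
\begin{equation}
I(A\bxi;\be)-\gamma H(A\bxi)
\le\sum_{i=1}^N\big[I(\xi_i;\eta_i)-\gamma H(\xi_i)\big]_+
\qquad(0\le\gamma\le1).
\label{eq:bottleneck}
\end{equation}
Equality holds for the matrix that reads off the sites with a positive
bracket. Hence (\ref{eq:bottleneck}) gives the exact maximum of its
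left-hand side over all linear maps, even for inhomogeneous sources. For
identical pairs, the choice $\gamma=J/H(\xi)$ yields (\ref{eq:key}).

We can now prove (I), with entropies again in bits. Define
\[
b_1=\frac{H(\bu|\be)}{N},\qquad b_2=\frac{H(\bv|\bxi)}{N},\qquad
i_1=\frac{I(\bu;\be)}{N},\qquad i_2=\frac{I(\bv;\bxi)}{N}.
\]
For $n=1,2$ we have $b_n\le\alpha_n$ and $R_n\ge b_n+i_n$. Inequality
(\ref{eq:key}) and its counterpart for $B$ become
$\alpha_ni_n\le Jb_n$. The joint entropy of the codewords is at most
$H(\bu)+H(\bv)$. It also equals $H(\bu)+H(\bv|\bxi)+I(\bv;\bxi|\bu)$,
where the last term is at most $I(\be;\bxi|\bu)=N(J-i_1)$. Therefore
\begin{equation}
\frac1NH(\bu,\bv)\le b_1+b_2+\min(J,\,i_1+i_2).
\label{eq:joint}
\end{equation}
Choose $x_1,x_2\ge0$ with $x_nJ\le i_n$ and
$(x_1+x_2)J=\min(J,i_1+i_2)$, taking $x_1=x_2=0$ if $J=0$. Then
$x_1+x_2\le1$ and $b_n\ge x_n\alpha_n$. We may thus write
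$b_n=y_n\alpha_n$ with $x_n\le y_n\le1$, taking $y_n=x_n$ if
$\alpha_n=0$. The identity $NE_1=H(\bxi)+H(\bv|\bxi)-H(\bu,\bv)$ and its
counterpart for $E_2$ now give
\begin{equation}
R_n\ge y_n\alpha_n+x_nJ,\qquad
E_n\ge(1-y_n)\alpha_n+(1-x_1-x_2)J\qquad(n=1,2).
\label{eq:four}
\end{equation}

If $y_1>x_1+x_2$, we raise $x_1$ at fixed $y_1\alpha_1+x_1J$ until
$y_1=x_1+x_2$. This does not increase $y_1$, so the constraints
$x_1\le y_1\le1$ and $x_1+x_2\le1$ are kept. The bounds on $R_1$, $R_2$
and $E_1$ are unchanged, and the bound on $E_2$ can only weaken. After
doing the same for $n=2$, we have (\ref{eq:four}) with
$x_n\le y_n\le x_1+x_2\le1$. The five numbers
\begin{equation}
1-x_1-x_2,\qquad x_1+x_2-y_2,\qquad x_1+x_2-y_1,\qquad
y_2-x_2,\qquad y_1-x_1
\end{equation}
are then nonnegative and sum to one. Used as weights for the rows of
(\ref{eq:pure}), in the order listed, they reproduce the four right-hand
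sides of (\ref{eq:four}). This proves the first half of (I).

For the second half, divide the sites into five blocks in the given
proportions and take $A$ and $B$ block diagonal. On each block use the
linear codes of \cite{Csiszar}, at rates slightly above those in
(\ref{eq:pure}), for the sources that are to be retrieved, and send
nothing about the others. By Fano's inequality the residual entropies of
each block tend to the values in (\ref{eq:pure}). The blocks are
independent, so their contributions add, and (I) is proved.

The opening question can now be answered. Linear codes retrieve $\be$,
regardless of what happens to $\bxi$, in a region whose closure is
exactly
\begin{equation}
R_2\ge H(\eta)-I(\xi;\eta)\,\min\left\{1,\frac{R_1}{H(\xi)}\right\}.
\label{eq:helper}
\end{equation}
Indeed, mixtures of PF and $\mathrm{FF}_1$ approach this boundary with
vanishing block error. Conversely, suppose only that the overlap between
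$\be$ and its estimate tends to one. Then $E_2\to0$ by Fano's inequality
for each bit. Since $NH(\eta)-I(\bu;\be)=H(\be|\bu)\le N(R_2+E_2)$,
inequality (\ref{eq:key}) and $H(\bu)\le N\min\{R_1,H(\xi)\}$ give
(\ref{eq:helper}). This argument allows the second encoder to be
nonlinear.

Suppose that $J>0$ and that all four source probabilities are positive.
For $0<R_1<H(\xi)$, the boundary (\ref{eq:helper}) then lies strictly
between the two boundaries recalled at the start. The free energies of
\cite{Murayama} at large connectivity require
$R_2\ge\min\{H(\eta),H(\xi,\eta)-R_1\}$, which is a concave broken line
with (\ref{eq:helper}) as its chord. For a nonlinear helper, let $w$ be
$\xi$ flipped with a small probability $\epsilon$. This lowers
$I(w;\xi)$ from $H(\xi)$ by an amount of order
$\epsilon\ln(1/\epsilon)$, while $H(\eta|w)$ rises by only
$O(\epsilon)$. The resulting point is strictly below the chord, and time
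sharing with the endpoints extends the gain to the whole interval.

As an example take $R_1=R_2=1/2$ and $m_1=0.7$, as in the phase diagram
of \cite{Murayama}, with $m_2=0.7$ and $q=0.8$. Then
$H(\xi)=H(\eta)\approx0.610$ and $H(\xi,\eta)\approx1.022$, so those free
energies place the system in the PP phase. However, (\ref{eq:helper})
requires only $R_2\gtrsim0.448$. Suitable linear codes of the same rates
therefore retrieve $\be$ perfectly.

The lever rule leaves open whether a homogeneous code could match the
performance of a mixture. The remainder in (\ref{eq:ray}) shows that an
optimal helper has to separate into two phases.

{\em (III) Let $\alpha_1>0$ and $J>0$. If a sequence of matrices attains
equality in (\ref{eq:key}) up to $o(N)$, then there are sets $T$ of sites,
not depending on the data, such that}
\begin{equation}
H(\bxi_T|A\bxi)+H(A\bxi|\bxi_T)=o(N),\qquad \bxi_T=(\xi_i)_{i\in T}.
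\label{eq:separation}
\end{equation}

To see this, work in nats and put $h_*=H(\xi)$,
$\phi(h)=f(h,\dots,h)/N$ and $c=\phi(h_*)/h_*$. By (II), the function
$\phi(h)-ch$ is concave, and it vanishes at $0$ and $h_*$. By the
hypothesis and the first inequality of (\ref{eq:chain}), it is $o(1)$ at
the interior point $h=\alpha_1$. Concavity then makes it $o(1)$ uniformly
on $[0,h_*]$, and makes its derivative $o(1)$ uniformly on compact
subintervals of $(0,h_*)$. Fix $0<\delta<h_*/2$. The mean value theorem
provides $h\in[h_*-2\delta,h_*-\delta]$ with $\phi''(h)=o(1)$ and
$\phi'(h)=c+o(1)$. At this point, summing (\ref{eq:ray}) and
(\ref{eq:G}) over $j$ gives
\begin{equation}
\sum_jQ_j(1-Q_j)=o(N),\qquad \sum_jQ_j\ge cN-o(N),
\end{equation}
because the prefactor in (\ref{eq:ray}) is bounded away from zero on the
interval. For $T=\{j:Q_j\ge1/2\}$ it follows that $|T|\ge cN-o(N)$ and
$\sum_{j\in T}(1-Q_j)=o(N)$.

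Estimate the spin at site $j$ by the sign of $m(A\bz)$, breaking ties at
random. By (\ref{eq:nishimori}) the error probability is
$(1-\langle|m|\rangle)/2\le(1-Q_j)/2$. Fano's inequality therefore gives
$H(\bz_T|A\bz)=o(N)$. This entropy equals $|T|h+H(A\bz|\bz_T)-H(A\bz)$,
and the middle term is $f$ with the coordinates in $T$ set to zero. By
(II) it grows by at most $2\delta N$ when $h$ is raised to $h_*$. Hence
$H(\bxi_T|A\bxi)\le2\delta N+o(N)$, and
\[
H(A\bxi|\bxi_T)=(cN-|T|)\,h_*+H(\bxi_T|A\bxi)\le2\delta N+o(N).
\]
Letting $\delta\to0$ sufficiently slowly proves (III).

Statement (III) applies to all codes that retrieve $\be$ at rates
approaching the boundary (\ref{eq:helper}) with $0<R_1<H(\xi)$. For such
codes each inequality used in the proof of (\ref{eq:helper}) is tight up
to $o(N)$, so (\ref{eq:separation}) holds with $|T|/N\to R_1/H(\xi)$. On
the other hand, the set $T$ constructed above is invariant under every
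permutation of the sites that preserves $\ker A$. Codes with a transitive
symmetry group, such as cyclic codes, therefore cannot reach this part of
the boundary.

Finally, linearity alone does not imply (\ref{eq:key}). A ternary
counterexample comes from the row-and-column design of group testing. Let
$\xi$ take the values $1$ and $2$ with probabilities $\epsilon^5$ and
$\epsilon^7$, and the value $0$ otherwise, where $1/\epsilon$ is a large
integer. Let $\eta$ be the indicator of $\xi=2$, and put
$L=\ln(1/\epsilon)$. Arrange $N=K^2$ sites in a square of side
$K=\epsilon^{-3}$, and let $\bu$ consist of the $2K$ row and column sums
modulo 3. Each sum is nonzero with probability at most
$\epsilon^2+\epsilon^4$. As $\epsilon\to0$ we thus have, in nats,
$H(\bu)\le(4+o(1))L/\epsilon$, whereas $NH(\xi)=(5+o(1))L/\epsilon$.

Guess $\eta_i=1$ exactly when both lines through $i$ have sum 2. The
other entries of a line sum to 2 with probability at most
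$K\epsilon^7+(K\epsilon^5)^2=2\epsilon^4$, independently for the two
lines. The cases $\xi_i=0,1,2$ therefore contribute $O(\epsilon^8)$,
$O(\epsilon^9)$ and $O(\epsilon^9)$ to the error probability. Hence
$H(\be|\bu)=N\,O(\epsilon^8L)$, while $J=H(\eta)=(7+o(1))\epsilon^7L$.
The codeword carries a fraction $1-o(1)$ of the mutual information with
at most a fraction $4/5+o(1)$ of the entropy, in violation of
(\ref{eq:key}).

In summary, the best linear codes for a memoryless binary pair perform
exactly as mixtures of the four phases found for random matrices. A
codeword too short to be decoded is worth at most $I(\xi;\eta)/H(\xi)$
bits of the other terminal's rate per bit sent. When the sources are
dependent and $\eta$ does not determine $\xi$, it reaches this value only
by conveying a subset of its source bits. The loss of random matrices
against nonlinear helpers thus has two parts: one is removed by phase
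coexistence, and the other is common to all linear codes. The
corresponding regions for larger fields and for sources with memory
remain open.

\end{document}
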